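# A sharp threshold for superlinear convergence of continuous invariant variable metric algorithms with an angle test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider minimization algorithms whose directions pass a fixed angle test and whose steps satisfy a fixed curvature condition. Such an algorithm is called regular if it is stationary, continuous, invariant under scaling and orthogonal symmetries, and keeps its auxiliary data in a compact convex set. We determine exactly for which condition numbers a regular algorithm can converge superlinearly on a quadratic function from all initial data. Beyond this threshold no updating formula succeeds, even if the hessian is known. Below it, suitably safeguarded BFGS and DFP algorithms converge R-superlinearly on every uniformly convex function with a Hölder continuous hessian. For exact line searches we also find the best worst-case linear rate of regular algorithms, and show that an algorithm of Bus attains it.

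KEY WORDS & PHRASES: *Unconstrained minimization, variable metric methods, angle test, lower bounds.*

**CONTENTS**

1. Introduction
2. Preliminary results
3. A lower bound for a class of algorithms
4. Some particular updating formulas
5. The rate of convergence of A(U)
6. Conditions for superlinear convergence of L(U)
7. Discussion

## 1. INTRODUCTION

We study how fast a variable metric algorithm can converge when its directions must pass an angle test. Throughout, $F:\mathbb R^n\to\mathbb R$, $n\ge2$, is twice continuously differentiable, with gradient $g$ and minimizer $\bar x$. Its hessian satisfies

$$mI\le G(x)\le MI,\qquad \|G(x)-G(\bar x)\|\le L\|x-\bar x\|^h, \tag{1.1}$$

where $m>0$ and $0<h\le1$. We write $G=G(\bar x)$ and $\bar F=F(\bar x)$, and $\kappa$ denotes the condition number of $G$. For a sequence of iterates, put $g_k=g(x_k)$, $F_k=F(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$.

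BUS [4] proposed to secure convergence by the conditions

$$-g_k^T\delta_k\ge r\|g_k\|\,\|\delta_k\|>0, \tag{1.2}$$

$$|g_{k+1}^T\delta_k|\le\theta\,|g_k^T\delta_k|, \tag{1.3}$$

together with $F_{k+1}\le F_k$, and to leave the updating formula free for the sake of speed. Here $0<r<1$ and $0\le\theta<1$. Bus writes $\theta^2=1-c$, and $\theta=0$ is the exact line search.

His theorem on superlinear convergence requires $r\le m/(3M)$ and convergence of the matrices on the span of the later gradients. He examined the second hypothesis only for quadratic functions. His experiments suggest that a large $r$ is harmful on ill-conditioned problems, and NOCEDAL [15] raises the same objection to angle tests in general. The question is whether a better updating formula, safeguard or step rule can remove this harm.

To state the answer, put

$$\tau(z)=\frac{z-1}{2\sqrt z},\qquad q(z)=\frac{z-1}{z+1},\qquad T=\frac{\sqrt{1-r^2}}r,\qquad \omega=\frac{1+\sqrt{1-r^2}}{1-\sqrt{1-r^2}},$$

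so that $\tau(\omega)=T$. Call a pair of numbers $u,v>1$ *critical* if

$$\frac{T^2}{\tau(u)^2}+\frac{\theta^2}{q(v)^2}\le1, \tag{1.4}$$

and define

$$\kappa^*=\inf\{uv:\ (u,v)\text{ is critical}\}. \tag{1.5}$$

A critical pair stays critical when $u$ or $v$ increases. For $\theta=0$ we have $\kappa^*=\omega$. For $\theta>0$ the critical pairs form a closed set, so the infimum is attained. As $r$ and $c$ tend to zero, $\kappa^*\sim64/(rc)^2$.

In section 3 we define regular algorithms, which are the stationary, continuous and invariant ones described in the abstract. We prove that, on a quadratic function with $\kappa>\kappa^*$, every regular algorithm has a run that converges only linearly.

Section 4 concerns the convex class of updating formulas, which contains BFGS and DFP. In section 5 we analyse Bus's own algorithm with these formulas, adding a sufficient decrease test to his inexact search. It converges Q-superlinearly if $\kappa\le\omega$, that is, if $r\le2\sqrt\kappa/(1+\kappa)$. For $\kappa>\omega$ and exact searches, its worst-case linear rate is $(\kappa-\omega)/(\kappa+\omega)$ on every function satisfying (1.1). This equals the lower bound of section 3.

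In section 6 we show, for $\theta>0$, that another safeguard and step rule give R-superlinear convergence whenever $\kappa<\kappa^*$. Hence (1.5) is the exact threshold for regular algorithms.

The closest earlier results are the following. Without an angle test, global and superlinear convergence with inexact searches is due to POWELL [16] for BFGS, and to BYRD, NOCEDAL & YUAN [5] for the convex class with DFP excluded. LIU et al. [11] show that DFP can fail to converge. For arbitrary directions satisfying (1.2) and exact searches, DE KLERK, GLINEUR & TAYLOR [6] obtain the sharp rate $q(\kappa\omega)$. That is the rate of the worst choice of directions, whereas we seek the best one.

ARJEVANI, SHALEV-SHWARTZ & SHAMIR [2] give lower bounds for stationary iterations that are linear on quadratic functions; ours need not be linear. Our slow runs generalize the zigzag of steepest descent (AKAIKE [1]). Runs that reproduce themselves under a symmetry have also served as counterexamples for individual methods (MASCARENHAS [14]). Here a fixed point argument produces one for every algorithm in the class.

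## 2. PRELIMINARY RESULTS

Convergence is *Q-superlinear* if $\|g_{k+1}\|/\|g_k\|\to0$, and *R-superlinear* if $\|g_k\|^{1/k}\to0$. A run that reaches $\bar x$ stops and counts as superlinear. The letter $C$ denotes constants independent of $k$.

The first lemma is the Kantorovich inequality, with one term of its usual proof retained.

**LEMMA 2.1.** *Let $P$ be symmetric positive definite. Let $y\ne0$ be a combination of eigenvectors with eigenvalues in $[p_-,p_+]$, where $0<p_-<p_+$. Put $u=p_+/p_-$, and define $S$ and $s$ by*

$$P=\tfrac12(p_++p_-)I+\tfrac12(p_+-p_-)S,\qquad s=\frac{y^TSPy}{y^TPy}.$$

*Then the angle $\psi$ between $y$ and $Py$ satisfies*

$$\tan^2\psi\le(1-s^2)\,\tau(u)^2, \tag{2.1}$$

*with equality if only the eigenvalues $p_\pm$ occur in $y$. In particular, $\tan\psi\le\tau(u)$ and $\sin\psi\le q(u)$.*

PROOF. In an orthonormal eigenbasis, put $w_i=p_iy_i^2/y^TPy$. These weights sum to one, and

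$$1+\tan^2\psi=\Big(\sum w_ip_i\Big)\Big(\sum w_i/p_i\Big).$$

The first factor equals $\frac12(1+s)p_++\frac12(1-s)p_-$. By convexity of $1/p$, the second is at most $\frac12(1+s)/p_++\frac12(1-s)/p_-$, with equality in the stated case. The product of these two expressions is $1+(1-s^2)\tau(u)^2$. □

For the positive results we write $\delta_k=\alpha_kd_k$ and use one of two line searches.

**(E)** The step $\alpha_k$ minimizes $F$ along $d_k$.

**(W)** Here $\theta>0$, and $0<\nu<\min(\theta,\frac12)$ is fixed. The step satisfies (1.3) and

$$F_{k+1}\le F_k+\nu g_k^T\delta_k. \tag{2.2}$$

We take $\alpha_k=1$ whenever this value satisfies both conditions.

By convexity, the steps satisfying (1.3) and (2.2) form a nonempty closed interval. Its left end is the step with $g_{k+1}^Td_k=\theta g_k^Td_k$. We add (2.2) to the conditions of [4] because a step could otherwise overshoot to a point of equal height and smaller slope.

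**LEMMA 2.2.** *Assume (1.2) and use (E) or (W). There are constants $C$ and $\beta<1$, independent of the run, such that*

$$\|g_{k+j}\|\le C\beta^j\|g_k\|,\qquad \|\gamma_k-G\delta_k\|\le C\|g_k\|^h\|\delta_k\|. \tag{2.3}$$

PROOF. Search (E) decreases $F$ by at least $r^2\|g_k\|^2/(2M)$. For (W) we have

$$M\|\delta_k\|^2\ge\gamma_k^T\delta_k\ge(1-\theta)r\|g_k\|\,\|\delta_k\|,$$

so the decrease is at least $\nu(1-\theta)r^2\|g_k\|^2/M$. The first assertion now follows from

$$\|g_k\|^2/(2M)\le F_k-\bar F\le\|g_k\|^2/(2m).$$

Consequently the segment from $x_k$ to $x_{k+1}$ lies within distance $C\|g_k\|$ of $\bar x$, and (1.1) gives the second assertion. □

## 3. A LOWER BOUND FOR A CLASS OF ALGORITHMS

In this section $F(x)=\frac12x^TGx$. Let $\mathcal O$ be the group of orthogonal matrices that commute with $G$. Consider an iteration

$$(x_{k+1},z_{k+1})=\mathcal A(x_k,x_{k-1},\dots,x_{k-\ell},z_k), \tag{3.1}$$

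where $\ell\ge0$ is fixed and $z_k$ holds the auxiliary data. The map $\mathcal A$ may depend on $G$, but not on $k$. We call the algorithm *regular* if the following conditions hold.

**R1.** The data $z_k$ stay in a nonempty compact convex subset $Z$ of a finite-dimensional space. The group $\mathcal O$ acts linearly on this space and preserves $Z$.

**R2.** The map $\mathcal A$ is defined and continuous for $z_k\in Z$ and $0<F_k<\dots<F_{k-\ell}$. Its steps satisfy (1.2) and (1.3).

**R3.** For $t>0$ and $Q\in\mathcal O$, the map $\mathcal A$ commutes with the substitution $x\mapsto tQx$, $z\mapsto Q\cdot z$.

A run may start anywhere in the domain of $\mathcal A$. For a variable metric algorithm, $z$ is the matrix $H$ and $Q\cdot H=QHQ^T$. No secant equation or rank condition is imposed. Newton's method and limited memory BFGS are also regular when combined with a continuous invariant safeguard and exact searches.

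**THEOREM 3.1.** *Let $(u,v)$ be a critical pair with $uv=\kappa$. Then every regular algorithm has a run with*

$$F(x_k)=\mu^{2k}F(x_0)>0\quad(k\ge0),\qquad\text{where } \mu\ge q(v). \tag{3.2}$$

*Such a pair exists if $\theta>0$ and $\kappa\ge\kappa^*$. If $\theta=0$ and $\kappa>\omega$, one may take $v=\kappa/\omega$.*

PROOF. The last two statements follow from the remarks after (1.5).

Choose orthonormal eigenvectors $e_1,e_2$ for the least and the greatest eigenvalue of $G$. Let $J\in\mathcal O$ equal $I$ on their plane and $-I$ on its orthogonal complement. The set $Z_0=\{z\in Z:J\cdot z=z\}$ is compact and convex. It is nonempty, since it contains $\frac12(z+J\cdot z)$ for every $z\in Z$. By R3, points in the plane and data in $Z_0$ produce a point in the plane and data in $Z_0$. We therefore work in this plane.

Let $R\in\mathcal O$ be the reflection that reverses $e_2$. It commutes with $J$, so it preserves $Z_0$. Put

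$$K=[0,\pi/2]\times[q(v),q(\kappa u)]\times Z_0.$$

For $(\phi,\mu,z)\in K$, set

$$g=(\sin\phi,\cos\phi)^T,\qquad x=G^{-1}g,\qquad x_{-j}=\mu^{-j}R^jx\quad(0\le j\le\ell).$$

These points, with $z$, belong to the domain of $\mathcal A$. Denote their image by $(x+\delta,z')$, and define the continuous functions

$$s=\frac{(Rg)^T\delta}{g^T\delta},\qquad t=\frac{(g+G\delta)^T\delta}{g^T\delta}.$$

We have $|t|\le\theta$ by (1.3). Moreover, $s=-1$ at $\phi=0$ and $s=1$ at $\phi=\pi/2$.

Put $s_0=\theta/q(v)$. By (1.4), $s_0<1$ and $T^2\le(1-s_0^2)\tau(u)^2$. Let $K_0$ be the closed subset of $K$ on which $|s|\le s_0$.

On $K_0$ both terms of the sum $g^T\delta$ are negative, because $|s|<1$. Thus $\delta=-\mathrm{diag}(p_1,p_2)\,g$, where $p_1,p_2$ are positive and continuous. The equality case of (2.1) and the angle test give

$$(1-s^2)\,\tau(p_1/p_2)^2\le T^2.$$

(This is trivial if $p_1=p_2$.) It follows that $1/u\le p_1/p_2\le u$, and hence

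$$\hat\mu:=q(\kappa p_2/p_1)\in[q(v),q(\kappa u)].$$

Since $(1+\hat\mu)/(1-\hat\mu)=\kappa p_2/p_1$, the step $\delta$ is a positive multiple of

$$\delta^0=\hat\mu Rx-x.$$

The step $\delta^0$ would give the new gradient $\hat\mu Rg$, and thus the value $\hat\mu s$ for $t$. Along a fixed direction, $t$ is strictly decreasing in the step length. Therefore, on $K_0$,

$$t=\hat\mu s\quad\Longrightarrow\quad x+\delta=\hat\mu Rx. \tag{3.3}$$

By Tietze's theorem, extend $\hat\mu$ continuously to $K$, with values in the same interval. Put $f=\hat\mu s-t$. Since $\hat\mu\ge q(v)>\theta$, we have $f<0$ at $\phi=0$ and $f>0$ at $\phi=\pi/2$.

Let $[\,\cdot\,]$ denote the nearest point of $[0,\pi/2]$. By Brouwer's theorem, the map

$$(\phi,\mu,z)\mapsto([\phi-f],\ \hat\mu,\ R\cdot z')$$

has a fixed point in $K$. The signs of $f$ exclude $\phi=0$ and $\phi=\pi/2$, so $f=0$ there. Then $|s|=|t|/\hat\mu\le s_0$, and the fixed point lies in $K_0$. By (3.3),

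$$x+\delta=\mu Rx,\qquad z'=R\cdot z.$$

Thus one iteration multiplies every stored point by $\mu R$ and replaces $z$ by $R\cdot z$. By R3, every later iteration does the same. Hence $x_k=\mu^kR^kx$, which proves (3.2). □

## 4. SOME PARTICULAR UPDATING FORMULAS

Write $H_{k+1}=H_k+U_k$. With indices omitted, the DFP and BFGS corrections are

$$U^D=\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma},\qquad
U^F=\Big(1+\frac{\gamma^TH\gamma}{\delta^T\gamma}\Big)\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\delta^T+\delta\gamma^TH}{\delta^T\gamma}.$$

The *convex class* of FLETCHER [8] is given by

$$U_k=\xi_kU^D+(1-\xi_k)U^F,\qquad0\le\xi_k\le1, \tag{4.1}$$

with $H_0$ symmetric positive definite. All its members satisfy $H_{k+1}\gamma_k=\delta_k$.

The next lemma is a form of bounded deterioration (BROYDEN, DENNIS & MORÉ [3], GRIEWANK & TOINT [10]). We include a proof, using a trace function as in RITTER [17], because we need it for arbitrary directions.

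**LEMMA 4.1.** *Assume (1.2), use (E) or (W), and update by (4.1). Then $H_k$ and $H_k^{-1}$ are positive definite and bounded, and*

$$\sum\|U_k\|^2<\infty,\qquad (H_k^{-1}-G)\delta_k=o(\|\delta_k\|).$$

*The sum tends to zero, uniformly over the runs, as $(x_0,H_0)\to(\bar x,G^{-1})$.*

PROOF. The formulas are preserved when $H,\delta,\gamma$ are replaced by $G^{1/2}HG^{1/2}$, $G^{1/2}\delta$, $G^{-1/2}\gamma$. We make this replacement and put

$$e_k=\delta_k/\|\delta_k\|,\qquad\sigma_k=\|\gamma_k-\delta_k\|/\|\delta_k\|.$$

By (2.3), $\sum\sigma_k\le C\|g_0\|^h$. By (1.1), $\|\gamma\|\le C\|\delta\|$ and $\delta^T\gamma\ge\|\delta\|^2/C$.

Let $H^D=H+U^D$, $H^F=H+U^F$ and $V=I-\gamma\delta^T/\delta^T\gamma$. We have the standard relations $0<H^D\le H_{k+1}\le H^F$ and

$$H^F=V^THV+\frac{\delta\delta^T}{\delta^T\gamma},\qquad (H^D)^{-1}=VH^{-1}V^T+\frac{\gamma\gamma^T}{\delta^T\gamma}. \tag{4.2}$$

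Here $V=I-ee^T+O(\sigma)$, and both rank one terms equal $ee^T+O(\sigma)$. For $\Psi_k=\operatorname{tr}(H_k+H_k^{-1}-2I)\ge0$, taking traces gives

$$\Psi_{k+1}\le\Psi_k-e_k^T(H_k+H_k^{-1}-2I)e_k+C\sigma_k(1+\Psi_k).$$

The subtracted term is at least $\|(H_k-I)e_k\|^2/\|H_k\|$. Hence $\Psi_k$, $H_k$ and $H_k^{-1}$ are bounded, and

$$\sum\|(H_k-I)e_k\|^2\le C\Big(\Psi_0+\sum\sigma_k\Big).$$

The constant is uniform for bounded $\Psi_0$ and $\|g_0\|$.

Finally, $U^D$ and $U^F$ depend on $H$ only through $H\gamma$, and they vanish when $H\gamma=\delta$. Their denominators are at least $\|\delta\|^2/C$. Therefore

$$\|U_k\|\le C\|H_k\gamma_k-\delta_k\|/\|\delta_k\|\le C\big(\|(H_k-I)e_k\|+\sigma_k\big).$$

All the assertions follow. □

## 5. THE RATE OF CONVERGENCE OF A(U)

We state Bus's algorithm without his test on the size of $H_k$, which is not needed here.

**Algorithm A(U)**

A1. Put $p_k=H_kg_k$. If $p_k=0$, take $d_k=-g_k$. Otherwise, if $g_k^Tp_k\le-r\|g_k\|\|p_k\|$, take $d_k=p_k$. In all other cases take $d_k=-(p_k+\lambda_kg_k)$, with the least $\lambda_k\ge0$ for which (1.2) holds.

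A2. Compute $x_{k+1}$ by (E) or (W), and put $H_{k+1}=H_k+U_k$.

If $p_\perp$ is the part of $p$ orthogonal to $g$, the shift in A1 is

$$\lambda=\max\Big\{0,\ \frac{\|p_\perp\|}{T\|g\|}-\frac{g^Tp}{\|g\|^2}\Big\}. \tag{5.1}$$

Variable metric matrices need not tend to $G^{-1}$ (DENNIS & MORÉ [7]; see also GE & POWELL [9]). The usual analysis [3, 7] controls them along the steps taken. When the safeguard acts, we need instead to control the step $-H_kg_k$, which is not taken. The next lemma does so for arbitrary directions. MARTÍNEZ [13] studies a related question for preconditioners in inexact Newton methods.

**LEMMA 5.1.** *Assume (1.2) and use (E) or (W). Suppose that $H_{k+1}\gamma_k=\delta_k$ and $U_k\to0$. Then*

$$\varepsilon_k:=\|H_kg_k-G^{-1}g_k\|/\|g_k\|+\|g_k\|^h$$

*tends to zero, and*

$$\sum\varepsilon_k^2\le C\Big(\sum\|U_k\|^2+\|g_0\|^{2h}\Big), \tag{5.2}$$

*with $C$ independent of the run.*

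PROOF. Put $\hat x_k=x_k-H_kg_k$. The secant equation gives $\hat x_{k+1}=\hat x_k-U_kg_k$. Since $\|H_k\|=O(k)$, (2.3) gives $\hat x_k\to\bar x$. Thus

$$\hat x_k-\bar x=\sum_{j\ge k}U_jg_j,$$

where the sum is finite if the run stops. Also $x_k-\bar x=G^{-1}g_k+O(\|g_k\|^{1+h})$. By (2.3),

$$\varepsilon_k\le C\sum_{j\ge0}\beta^j\|U_{k+j}\|+C\|g_k\|^h.$$

This tends to zero. Young's convolution inequality gives (5.2). □

Put $\bar q=q(\kappa/\omega)$ if $\kappa>\omega$, and $\bar q=0$ otherwise.

**THEOREM 5.2.** *Let a run of A(U) satisfy $H_{k+1}\gamma_k=\delta_k$ and $U_k\to0$, as every run with the convex class does. With search (E),*

$$\limsup_{k\to\infty}\frac{F_{k+1}-\bar F}{F_k-\bar F}\le\bar q^{\,2}. \tag{5.3}$$

*If $\kappa\le\omega$, the convergence is Q-superlinear with either (E) or (W). If $\kappa<\omega$, the safeguard acts only finitely often.*

PROOF. Let $\bar\lambda_k$ be the value of (5.1) for $g=g_k$ and $p=G^{-1}g_k$. By Lemma 5.1, $g_k^Tp_k>0$ for large $k$, and $\lambda_k-\bar\lambda_k\to0$. Hence

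$$-d_k=(I+\bar\lambda_kG)\,G^{-1}g_k+o(\|g_k\|). \tag{5.4}$$

For $\lambda\ge0$, inspection of the extreme eigenvalues shows that

$$\operatorname{cond}(G^{-1}+\lambda I)\cdot\operatorname{cond}(I+\lambda G)=\kappa. \tag{5.5}$$

Suppose that $\bar\lambda_k>0$. Then the angle between $g_k$ and $(G^{-1}+\bar\lambda_kI)g_k$ has tangent $T$. By Lemma 2.1, the first factor in (5.5) is at least $\omega$. The second factor therefore lies in $(1,\kappa/\omega]$. In particular, this case requires $\kappa>\omega$.

Let $\chi_k$ be the angle between $-d_k$ and $G^{-1}g_k$ in the inner product $x^TGy$. Apply Lemma 2.1 in this inner product to $I+\bar\lambda_kG$. With (5.4), this gives $\sin\chi_k\le\bar q+o(1)$, which also holds when $\bar\lambda_k=0$. By Taylor's theorem, an exact search multiplies $F_k-\bar F$ by $\sin^2\chi_k+o(1)$. This proves (5.3).

If $\kappa\le\omega$, then $\bar\lambda_k=0$, and (5.4) gives $x_k+d_k-\bar x=o(\|g_k\|)$. The unit step then satisfies (1.3) and (2.2) in search (W) for all large $k$. So both searches give Q-superlinear convergence.

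If $\kappa<\omega$, the angle between $g_k$ and $p_k$ has tangent at most $\tau(\kappa)+o(1)$, which is eventually less than $T$. □

For a general regular algorithm, the run of Theorem 3.1 might be exceptional. For A(U), slow convergence occurs on an open set, and on every function with $\kappa>\omega$.

**THEOREM 5.3.** *Let $F$ satisfy (1.1) with $\kappa>\omega$. Use A(U) with the convex class and search (E). For every $\epsilon>0$ there is a nonempty open set of initial data $(x_0,H_0)$ for which the run is infinite, $\lambda_k>0$ at every step, and*

$$\Big|\frac{F_{k+1}-\bar F}{F_k-\bar F}-\bar q^{\,2}\Big|\le\epsilon\qquad(k\ge0). \tag{5.6}$$

PROOF. Let $a$ and $b$ be the least and the greatest eigenvalue of $G$. Split $g=g^a+g^b+g^o$ into its parts in the two corresponding eigenspaces and the remainder. Put

$$\tan\phi=\|g^a\|/\|g^b\|,\qquad w=\|g^o\|/\|g\|,\qquad\rho=\arcsin r.$$

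Note that $\omega=\cot^2(\rho/2)$. In the plane of $g^a$ and $g^b$, we measure polar angles from $g^b$ towards $g^a$.

First consider a model step, in which $F$ is quadratic, $H=G^{-1}$, $w=0$ and $\phi=\rho/2$. Put

$$\lambda^*=\frac{\kappa-\omega}{b(\omega-1)},\qquad\alpha^*=\frac2{2+\lambda^*(a+b)}.$$

The matrix $G^{-1}+\lambda^*I$ has condition number $\omega$. It maps $g$ to a vector of polar angle $\pi/2-\rho/2$, which makes the angle $\arccos r$ with $g$. So $\lambda^*$ is the shift chosen in A1.

By (5.5), the matrix $I-\alpha^*(I+\lambda^*G)$ multiplies $g^a$ by $\bar q$ and $g^b$ by $-\bar q$. On the remaining eigenspaces its eigenvalues have smaller modulus. Its image of $g$ has polar angle $\pi-\rho/2$ and is orthogonal to the direction. So $\alpha^*$ is the exact step.

Now consider an actual step with

$$|\phi_k-\rho/2|\le\eta,\qquad w_k\le\eta,\qquad\varepsilon_k\le\eta. \tag{5.7}$$

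As $\eta\to0$, the quantities $\lambda_k$, $\alpha_k$ and $\|g_{k+1}\|/\|g_k\|$ tend uniformly to their model values $\lambda^*$, $\alpha^*$ and $\bar q$. The ratio in (5.6) tends to $\bar q^{\,2}$. Moreover,

$$\begin{aligned}-d_k&=(G^{-1}+\lambda_kI)g_k+O(\varepsilon_k\|g_k\|),\\ g_{k+1}&=\big(I-\alpha_k(I+\lambda_kG)\big)g_k+O(\varepsilon_k\|g_k\|).\end{aligned} \tag{5.8}$$

Fix $\eta$ small. Then (5.7) implies $\lambda_k>0$, $g_{k+1}\ne0$ and (5.6). It also implies, with a constant $\beta_1<1$,

$$w_{k+1}\le\beta_1w_k+C\varepsilon_k. \tag{5.9}$$

The deviation of $\phi_k$ from $\rho/2$ is not contracted, but its perturbations are of second order. To see this, put $\zeta_k=w_k+\varepsilon_k$. By (5.8), the vectors $g_k$, $d_k$ and $g_{k+1}$ make angles $O(\zeta_k)$ with the plane of $g_k^a$ and $g_k^b$. Projection on this plane therefore changes their mutual cosines by $O(\zeta_k^2)$.

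The angle between $g_k$ and $-d_k$ is exactly $\pi/2-\rho$, and $g_{k+1}$ is exactly orthogonal to $d_k$. For small $\eta$ the orientations are those of the model step. So the projection of $g_{k+1}$ has polar angle $\phi_k+\pi-\rho+O(\zeta_k^2)$. The parts of $g_{k+1}$ outside the plane change $\|g_{k+1}^a\|$ and $\|g_{k+1}^b\|$ by relative amounts $O(\zeta_k^2)$. Thus $\phi_{k+1}=\rho-\phi_k+O(\zeta_k^2)$, and

$$|\phi_{k+1}-\rho/2|\le|\phi_k-\rho/2|+C\zeta_k^2. \tag{5.10}$$

Put $D=w_0^2+\sum_j\varepsilon_j^2$. If (5.7) holds up to index $k$, then (5.9) and (5.10) give

$$\sum_{j\le k+1}w_j^2\le CD,\qquad|\phi_{k+1}-\rho/2|\le|\phi_0-\rho/2|+CD.$$

Lemmas 4.1 and 5.1 hold independently of (5.7). They make $D$ as small as we please when $w_0$, $\|g_0\|$ and $\|H_0-G^{-1}\|$ are small. If also $|\phi_0-\rho/2|<\eta/2$, induction gives (5.7) for all $k$. Since the gradient map is a homeomorphism, these conditions hold on a nonempty open set. □

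If $\kappa\ge3\omega$, then $\alpha^*<\frac12$, so for small $\eta$ the unit step increases $F$ throughout these runs. The same runs then occur for a search that tries the unit step first and minimizes exactly when it fails.

## 6. CONDITIONS FOR SUPERLINEAR CONVERGENCE OF L(U)

Let $\theta>0$. To reach $\kappa^*$ we shift the inverse of $H_k$, in the manner of Levenberg and MARQUARDT [12], and prescribe the step.

**Algorithm L(U)**

L1. Take $d_k=-(H_k^{-1}+\lambda_kI)^{-1}g_k$, with the least $\lambda_k\ge0$ for which (1.2) holds.

L2. Among the steps satisfying (1.3) and (2.2), take the $\alpha_k$ nearest to 1.

L3. Update $H_k$ by (4.1).

We first describe the limiting iteration on gradients. For $y\ne0$, put $m_j=y^T(G+\lambda I)^{-j}y$. The squared cosine of the angle between $y$ and $(G+\lambda I)^{-1}y$ is $m_1^2/(m_0m_2)$. Its logarithmic derivative in $\lambda$ is $2(m_3/m_2-m_2/m_1)$. By the Cauchy–Schwarz inequality this is positive, unless $y$ is an eigenvector (cf. [12]).

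Consequently there is exactly one $\lambda=\lambda(y)\ge0$ such that

$$\cos\angle\big(y,(G+\lambda I)^{-1}y\big)\ge r,\quad\text{with equality if }\lambda>0. \tag{6.1}$$

The function $\lambda(y)$ is bounded by Lemma 2.1. Property (6.1) passes to limits, so $\lambda(y)$ is continuous. With $e=(G+\lambda(y)I)^{-1}y$, define

$$\alpha(y)=\max\Big\{1,\ (1-\theta)\frac{y^Te}{e^TGe}\Big\},\qquad\Phi(y)=y-\alpha(y)Ge, \tag{6.2}$$

and $\Phi(0)=0$. The map $\Phi$ is continuous and positively homogeneous. It vanishes wherever $\lambda(y)=0$.

**LEMMA 6.1.** *If $\kappa<\kappa^*$, every sequence $y_{j+1}=\Phi(y_j)$ either reaches zero or satisfies $\|y_{j+1}\|/\|y_j\|\to0$.*

PROOF. Suppose that $\lambda=\lambda(y)>0$. Then $y$ is not an eigenvector. Let $a<b$ be the least and the greatest eigenvalue of $G$ occurring in $y$. The map $\Phi$ multiplies the component with eigenvalue $z$ by

$$\mu(z)=1-\frac{\alpha z}{z+\lambda},\qquad\alpha=\alpha(y).$$

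We claim that

$$\mu(a)+\mu(b)>0. \tag{6.3}$$

This is clear if $\alpha=1$. Suppose that $\alpha>1$, so that $\Phi(y)^Te/y^Te=\theta$. Put

$$u=\frac{b+\lambda}{a+\lambda},\qquad v=\frac{b(a+\lambda)}{a(b+\lambda)}.$$

Then $u,v>1$ and $uv=b/a\le\kappa$. Apply Lemma 2.1 to $P=(G+\lambda I)^{-1}$, with $p_+=1/(a+\lambda)$ and $p_-=1/(b+\lambda)$. Since (6.1) holds with equality,

$$T^2\le(1-s^2)\,\tau(u)^2. \tag{6.4}$$

Let $\alpha^0$ be the step for which the multipliers at $a$ and $b$ are opposite. They then equal $q(v)$ and $-q(v)$. The matrix $I-\alpha^0GP$ is an affine function of $P$, because $GP=I-\lambda P$. It therefore equals $q(v)S$, and

$$\frac{(y-\alpha^0Ge)^Te}{y^Te}=q(v)\,s.$$

If (6.3) fails, then $\alpha^0\le\alpha$, and so $q(v)s\ge\theta$. Together with (6.4), this says that $(u,v)$ is critical. Then $\kappa^*\le uv\le\kappa$, a contradiction. This proves (6.3).

Since $\mu$ is strictly decreasing, (6.3) gives $|\mu(z)|<\mu(a)$ for $a<z\le b$. Hence $\Phi(y)\ne0$, and $\Phi$ strictly increases the share $\|y^a\|/\|y\|$ of the lowest component.

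Now take a sequence that never reaches zero. Then $\lambda(y_j)>0$ for all $j$. The eigenvalue $a$ is the same for all $y_j$, and its share increases to a positive limit.

Let $y$ be a limit point of $y_j/\|y_j\|$. Its lowest eigenvalue is $a$, and its share equals that limit. If $\lambda(y)>0$, then $\Phi(y)$ has a larger share. By continuity so has some $y_j$, which is impossible. Thus $\Phi(y)=0$ at every limit point, and $\|y_{j+1}\|/\|y_j\|\to0$. □

**THEOREM 6.2.** *Let $F$ satisfy (1.1), and let $\theta>0$ and $\kappa<\kappa^*$. Then L(U) converges R-superlinearly from every $x_0$ and every symmetric positive definite $H_0$.*

PROOF. Step L2 is a case of (W), so Lemmas 2.2 and 4.1 apply. Since $H_k^{-1}$ is bounded, Lemma 2.1 shows that $\lambda_k$ is bounded. Lemma 4.1 also gives

$$d_k=-(G+\lambda_kI)^{-1}g_k+o(\|g_k\|).$$

Every limit point of $(g_k/\|g_k\|,\lambda_k)$ therefore satisfies (6.1). Hence $\lambda_k-\lambda(g_k)\to0$.

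Put $t_k(\alpha)=g(x_k+\alpha d_k)^Td_k/g_k^Td_k$. Uniformly for bounded $\alpha$,

$$t_k(\alpha)=1-\alpha\,\frac{d_k^TGd_k}{d_k^T(G+\lambda_kI)d_k}+o(1).$$

The fraction is bounded away from zero and is at most one. So, for large $k$, the unit step satisfies (2.2) and $t_k(1)>-\theta$. Step L2 then takes $\alpha_k=1$ if $t_k(1)\le\theta$, and the root of $t_k(\alpha)=\theta$ otherwise. Thus $\alpha_k=\alpha(g_k)+o(1)$, and

$$g_{k+1}=\Phi(g_k)+o(\|g_k\|).$$

By continuity and homogeneity of $\Phi$, for each fixed $j$,

$$g_{k+j}=\Phi^j(g_k)+o(\|g_k\|). \tag{6.5}$$

Fix $\epsilon>0$. By Lemma 6.1, the open sets $\{y:\|\Phi^j(y)\|<\epsilon^j\}$, $j\ge1$, cover the unit sphere. By compactness, those with $j\le N$ suffice for some $N$. By (6.5), for each large $k$ there is a $j$ with $1\le j\le N$ and

$$\|g_{k+j}\|\le(2\epsilon)^j\|g_k\|.$$

Chain these inequalities, and use (2.3) for the indices in between. This gives $\limsup\|g_k\|^{1/k}\le2\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. □

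We can now combine the lower and upper bounds.

**THEOREM 6.3.** *Let $F$ be a strictly convex quadratic function with condition number $\kappa$.*

*(a) If $\theta>0$, there is a regular algorithm all of whose runs converge R-superlinearly if and only if $\kappa<\kappa^*$.*

*(b) If $\theta=0$, then*

$$\min_{\text{regular algorithms}}\ \sup_{\text{runs}}\ \limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}=\max\Big\{0,\ \frac{\kappa-\omega}{\kappa+\omega}\Big\}.$$

PROOF. By Theorems 3.1, 5.2 and 6.2, it remains to check that A(U) with search (E), and L(U), are regular when $\xi_k$ in (4.1) is constant.

Take $\ell=0$ and $Z=\{H:\frac12G^{-1}\le H\le2G^{-1}\}$. In the variables of Lemma 4.1 we have $\gamma=\delta$. Then (4.2) gives $H^F\le2I$ and $(H^D)^{-1}\le2I$, so the update preserves $Z$.

The shift in A1 is continuous by (5.1). The shift in L1 is continuous in $(g,H)$ by the argument given for (6.1). On a quadratic function, the exact step and both ends of the interval in L2 are continuous as well. Finally, all these operations satisfy R3. □

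## 7. DISCUSSION

For regular algorithms, the constants of the safeguard and the line search fix the range in which superlinear convergence can be guaranteed. The classical updating formulas, DFP included, already attain this range.

As an illustration, take Bus's values $r=0.01$ and $c=10^{-4}$. His hypothesis requires $M/m\le100/3$. Theorem 5.2 covers condition numbers up to $\omega\approx4\cdot10^4$, and Theorem 6.2 covers those below $\kappa^*\approx6.4\cdot10^{13}$. For $r=0.1$ we have $\omega\approx398$. With $\kappa=2500$, Theorem 5.3 then gives open sets of runs with linear rate near $0.73$. This is consistent with the poor results reported for that value of $r$ in [4].

The lower bound concerns the worst initial data, including the auxiliary data. We make no claim about discontinuous rules, such as restarts, or about rules that depend on the iteration number.

One case is not settled exactly. For $\theta>0$ and $\kappa\ge\kappa^*$, the best linear rate of regular algorithms lies between $q(v)$, for any critical pair with $uv=\kappa$, and $q(\kappa/\omega)$. The upper bound holds because exact searches satisfy (1.3). For fixed $r$ and $\theta$, the best rate is therefore $1-\Theta(1/\kappa)$ as $\kappa\to\infty$, but we have not determined the constant.
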